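# RL with Finite Priors: Near-Bayes-Optimal Regret and Two Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely an efficient algorithm can approach the Bayes-optimal regret in episodic reinforcement learning. An unknown MDP is drawn from a known, arbitrary prior over $M$ tabular MDPs of horizon $H$, and is then played for $K$ episodes. Let $\mathrm{OPT}$ be the least Bayesian regret of any learner for this prior. We give a quasi-polynomial-time algorithm with Bayesian regret
$$O(\log H\,\log K\,\log(MK))\cdot(\mathrm{OPT}+\sqrt K).$$
In polynomial time, $H^\epsilon$ replaces $\log H$. For deterministic MDPs the factor $\log K$ disappears. No separation, independence or mixing assumption is needed. We also show that little can be improved unless NP has randomized quasi-polynomial-time algorithms. On inputs of size $n$, the factor cannot be lowered to $\log^{2-\epsilon}n$. The additive term cannot be lowered to $K^{1/2-\epsilon}$, even with a factor of $2^{\log^{1-\epsilon}n}$.

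## 1 Introduction

A reinforcement learning (RL) agent often knows a good deal about its environment before it starts. It may have a family of simulators, or a set of training tasks, and know that the real task is one of them. Bayesian RL expresses this knowledge as a prior over Markov decision processes (MDPs) and asks for the learner with the least expected regret [7]. This Bayes-optimal learner is the target of meta-RL [27], and the analysis of domain randomization in [5] assumes an oracle that returns it.

Computing it means planning in a partially observed system whose hidden variable is the identity of the MDP. This is PSPACE-hard even for one episode [25]. Efficient methods such as posterior sampling [21] are instead analyzed through bounds that hold for all priors and grow with the number of states and actions. Such bounds do not compare a method with the best learner for the prior at hand. That learner can have constant regret while posterior sampling has linear regret (Example 1).

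We make this comparison for arbitrary finitely supported priors. There are two difficulties. The Bayes-optimal learner can explore in ways that pay off only after many episodes. Moreover, even the best policy for a single episode is hard to find.

**Main Results.** Our question is:

> *Can an efficient RL algorithm compete with the Bayes-optimal learner on every prior?*

We answer it affirmatively, up to an additive term that is necessary.

- We prove two computational lower bounds (Section 3.1). An approximation factor of $\log^{2-\epsilon}n$ is unattainable even with an additive term $K^{1-\epsilon}$. An additive term $K^{1/2-\epsilon}$ is unattainable even with an almost polynomial factor.
- We give an algorithm whose regret is within a polylogarithmic factor of $\mathrm{OPT}+\sqrt K$ (Sections 3.2–3.5). The guarantee does not depend on the number of states or actions. The factor is $O(\log^3 n)$ in general. For deterministic MDPs it is $O(\log^2n)$, which matches the exponent in the lower bound.
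- We obtain the same approximation for the minimax regret of any finite class of MDPs, and for any achievable profile of regrets across the class (Corollary 3.7).

### 1.1 Related Work

**Bayesian and Meta-RL.** Kolter and Ng [18] and Asmuth and Littman [1] act nearly Bayes-optimally on all but polynomially many steps. This is an additive guarantee, and the exceptional steps can cost far more than $\mathrm{OPT}$. Regret over a known set of tasks is studied in [5, 20, 26], with bounds in terms of the number of tasks, their separation or other structure. We know of no earlier efficient algorithm with a polylogarithmic guarantee relative to $\mathrm{OPT}$ for arbitrary finite priors over MDPs.

**Information and Regret.** Minimizing a ratio of regret to information is the idea of information-directed sampling [24], which was extended to RL in [14]. Running a learner in a reference model and changing measure in Hellinger distance is central to the decision-estimation coefficient [8, 9], which bounds minimax regret without regard to computation. We use both ideas. To compete on a given prior, we add a reweighting of the posterior by optimal values, together with a potential that controls it.

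**Approximation Algorithms for Adaptive Problems.** Guha and Munagala [11] approximate the reward of Bayesian bandits with independent arms. Polylogarithmic approximations are known for adaptive routing with explicit scenarios and deterministic observations [12, 19]. These works plan along the most likely outcomes. Our consensus MDP is a stochastic counterpart, built with the metric median used in robust estimation [15].

**Submodular Planning.** Our subroutine maximizes a coverage function of a trajectory, as in submodular orienteering [4] and submodular RL [22]. Its analysis adapts the rounding argument of Garg, Konjevod and Ravi [10] and its use with lifted relaxations [23]. We also recall guarantees of this type for submodular MDPs by Rohwedder and Zenklusen, although we could not verify the reference. We claim no priority for this subroutine, and we prove the version that we need.

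## 2 Preliminaries

### 2.1 Problem Setup: RL with a Finite Prior

**Definition 1.** An instance consists of $M$ MDPs, a prior $\mu_1$ on $[M]$, and a number of episodes $K\ge2$. The MDPs share $S$ states, $A$ actions, steps $t=0,\dots,H-1$ and an initial state $s_0$. For a triple $x=(t,s,a)$, the law of the reward and next state in MDP $m$ is $P_m(\cdot\mid x)$. Rewards at step $t$ lie in a finite subset of $[0,\xi_t]$, where $\sum_t\xi_t\le1$. An index $m^*\sim\mu_1$ is drawn once and hidden, and all $K$ episodes are played in MDP $m^*$.

An MDP is *deterministic* if every $P_m(\cdot\mid x)$ is a point mass. A *policy* is a rule for one episode, possibly randomized and history-dependent. Let $V_m^\pi$ be its expected return in MDP $m$, and let $V_m^*=\max_\pi V_m^\pi$. A *learner* $\mathsf L$ chooses the policy $\pi_k$ of episode $k$ from the earlier trajectories. Define
$$\mathrm{Reg}_m(\mathsf L)=\mathbb E_m\sum_{k=1}^K(V_m^*-V_m^{\pi_k}),\qquad \mathrm{OPT}(\mu)=\min_{\mathsf L}\sum_m\mu(m)\,\mathrm{Reg}_m(\mathsf L).$$
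The minimum is attained by a deterministic learner. We write $\mathrm{BR}=\sum_m\mu_1(m)\mathrm{Reg}_m$ for the Bayesian regret, and $\mathrm{OPT}=\mathrm{OPT}(\mu_1)$.

The input lists all probabilities and rewards as rationals and gives $K$ in unary. Its size is $n$.

**Example 1** (a revealing action, after [24]). Let $H=1$ and $K=M$. In MDP $m$, action $m$ pays $1$, action $0$ pays $m/(2M)$, and all other actions pay $0$. Playing action $0$ once shows that $\mathrm{OPT}\le1$. Posterior sampling never plays it, and has regret $(K-1)/2$ under the uniform prior.

### 2.2 Hellinger Distance of Sequences

Let $D(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Then $\sqrt D$ is a metric, and total variation distance is at most $\sqrt{2D}$. Inequalities of the following kind are classical [16, 17]. Appendix B.1 gives a short proof.

**Lemma 2.1.** *Let $P,Q$ be laws of a finite sequence $(y_1,\dots,y_N)$, specified by conditional laws at every prefix. Put $d_i=D(P(\cdot\mid y_{<i}),Q(\cdot\mid y_{<i}))$ and $X=\min\{1,\sum_id_i\}$. Then*
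$$\tfrac14\,\mathbb E_PX\le D(P,Q)\le22\,\mathbb E_PX .$$

### 2.3 Notation

We write $\mathbb P_m^\pi$ for the law of one trajectory, and $\mathbb P_\mu^\pi=\sum_m\mu(m)\mathbb P_m^\pi$. The history before episode $k$ is $\mathcal F_k$, and the posterior given $\mathcal F_k$ is $\mu_k$. Inside $O(\cdot)$, logarithms are taken to be at least one.

## 3 Main Results

We first identify the guarantee that one can hope for. We then construct an algorithm that attains it.

### 3.1 Computational Limits of Bayesian RL

**Theorem 3.1 (Lower Bounds).** *Fix $\epsilon\in(0,1)$, and assume that NP has no bounded-error randomized algorithms running in quasi-polynomial time. Then no randomized quasi-polynomial-time learner has either of the following guarantees:*

*(a) $\mathrm{BR}\le\log^{2-\epsilon}n\cdot(\mathrm{OPT}+K^{1-\epsilon})$ on all instances with deterministic MDPs;*

*(b) $\mathrm{BR}\le2^{\log^{1-\epsilon}n}\cdot(\mathrm{OPT}+K^{1/2-\epsilon})$ on all instances with $H=1$.*

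In (a), the learner must rule out many possible locations of a reward with few trajectories. In (b), gaps of order $1/\sqrt K$ are costly but too small to detect reliably. They force the learner to run some experiments before others. The proofs are in Appendix A.

### 3.2 Replacing the Posterior by One MDP

Fix a distribution $\mu$ on $[M]$. We will plan in a single, fully observed MDP. Averaging the kernels is unsuitable, since an MDP of mass $p$ could then perturb each of the $H$ steps and shift the trajectory law by $pH$. We take a median instead.

**Definition 2 (Consensus MDP).** At a triple $x$, equip $[M]$ with the distance $\sqrt{D(P_m(\cdot\mid x),P_{m'}(\cdot\mid x))}$. Let $\rho_m$ be the least radius of a closed ball around $m$ with $\mu$-mass greater than $1/2$. Set $\bar P(\cdot\mid x)=P_c(\cdot\mid x)$, where $c$ minimizes $\rho_c$.

Bars denote quantities in this MDP. For a trajectory with triples $x_0,\dots,x_{H-1}$, define
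$$d_m(x)=D(P_m(\cdot\mid x),\bar P(\cdot\mid x)),\qquad X_m=\min\Big\{1,\sum_td_m(x_t)\Big\},\qquad C_m(\pi)=\bar{\mathbb E}^\pi X_m .$$
The *coverage* $C_m(\pi)$ measures how well $\pi$ tests MDP $m$ against the consensus. It bounds the error in values, and it is in turn bounded by the information that the learner gains.

**Lemma 3.2.** *Let $D_m(\pi)=D(\mathbb P_m^\pi,\mathbb P_\mu^\pi)$. For every $m$ and $\pi$,*
$$D(\mathbb P_m^\pi,\bar{\mathbb P}^\pi)\le22\,C_m(\pi),\qquad |V_m^\pi-\bar V^\pi|\le4\sqrt K\,\big(C_m(\pi)+1/K\big),\tag{1}$$
$$C_m(\pi)\le5632\Big(D_m(\pi)+\sum_{m'}\mu(m')D_{m'}(\pi)\Big).\tag{2}$$

The proof is in Appendix B.2.

### 3.3 What Must Any Learner Pay for Information?

An unlikely MDP with a large optimal value can account for most of the regret while contributing almost nothing to the entropy. We give such MDPs extra weight. Put $L=\lceil\ln(MK)\rceil+1$ and $\theta=1-1/L\in[1/2,1)$, and define
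$$Z(\mu)=\min_{v\in\mathbb R}\sum_m\mu(m)^\theta\big(|V_m^*-v|+1/K\big).$$
Let $v$ be a minimizer, which is a weighted median of the optimal values. Set
$$w_m=|V_m^*-v|+1/K,\qquad\nu(m)=\mu(m)^\theta w_m/Z(\mu).$$
For $p\in[0,1]$ we have $p^\theta\le e\max\{p,e^{-L}\}$. Hence
$$\mu(m)\le\mu(m)^\theta\le3\Big(\mu(m)+\frac1{MK}\Big),\qquad\sum_m\mu(m)^\theta\le6,\qquad\frac1K\le Z(\mu)\le12.\tag{3}$$

The estimated regret of a policy, its progress, and the best ratio of the two are
$$g(\pi)=\sum_m\mu(m)V_m^*-\bar V^\pi,\qquad J(\pi)=\frac1K+\sum_m\big(\mu(m)+\nu(m)\big)C_m(\pi),\qquad\Gamma(\mu)=\inf_\pi\frac{g(\pi)}{J(\pi)}.$$

**Proposition 3.3.** *For every $\mu$, we have $\Gamma(\mu)\le O(\mathrm{OPT}(\mu)+\sqrt K)$.*

The left side concerns one episode in one MDP, while the right side concerns all adaptive learners over $K$ episodes. To relate them, we run the optimal learner in the consensus MDP until it has made a small constant amount of progress. Up to that time it cannot recognize most of the MDPs responsible for its regret. The details are in Appendix C.

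### 3.4 Planning with a Few Checkpoints

Coverage is not additive along a trajectory, so a good policy needs memory. A few past states are enough.

Fix an integer $1\le\ell\le\lceil\log_2(2H)\rceil$ and let $b=\lceil H^{1/\ell}\rceil$. For $j=0,\dots,\ell$, put $t(j)=b^j\lfloor t/b^j\rfloor$. Define
$$z_t=(s_{t(0)},s_{t(1)},\dots,s_{t(\ell)}),$$
where $t(0)=t$ and $t(\ell)=0$. A *block* is a nonempty set $[ib^j,(i+1)b^j)\cap[0,H)$ with $0\le j\le\ell$. The definitions give three properties.

1. The tuple $z_{t+1}$ is a function of $z_t$ and $s_{t+1}$. So the consensus MDP can be viewed as an MDP on these tuples, with at most $S^\ell$ states per step.
2. If $t$ lies in a block with first step $t'$, then $z_t$ determines $z_{t'}$. We write $z\mapsto u$ for this map.
3. Every interval $[t,H)$ is a disjoint union of at most $\ell b$ blocks.

We use variables $q_t(z,a)$ and $f_{m,t}(z,a)$. We require $q$ to be an occupancy measure of the MDP on tuples, which is a system of linear flow constraints. With $s$ the current state in $z$, we also require
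$$0\le f_{m,t}(z,a)\le d_m(t,s,a)\,q_t(z,a),\tag{4}$$
$$\sum_{t\in B}\ \sum_{z\mapsto u}\ \sum_af_{m,t}(z,a)\le\sum_aq_{t'}(u,a).\tag{5}$$
Constraint (5) is imposed for every $m$, every block $B$ with first step $t'$, and every value $u$ of $z_{t'}$.

Let $F_m=\sum_{t,z,a}f_{m,t}(z,a)$, and let $\bar V(q)$ be the expected return under $q$. We minimize
$$\frac{\sum_m\mu(m)V_m^*-\bar V(q)}{1/K+\sum_m(\mu(m)+\nu(m))F_m}.\tag{6}$$
This is a linear-fractional program with a positive denominator, so it reduces to a linear program of size $\mathrm{poly}(n,S^\ell)$.

**Proposition 3.4.** *Let $(q,f)$ minimize (6). Let $\pi$ play $a$ with probability proportional to $q_t(z_t,a)$, and arbitrarily when these are all zero. Then, with $\alpha=1+2\ell b$,*
$$g(\pi)\le\alpha\max\{\Gamma(\mu),0\}\,J(\pi).$$

The rounding loses a factor $\alpha$ in coverage and preserves the expected return exactly. Exactness matters here because regret is a difference of returns. The proof is in Appendix D.

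### 3.5 Competing with the Bayes-Optimal Learner

> **Algorithm 1: Consensus Exploration**
>
> **Input:** the MDPs, the prior $\mu_1$, and the integers $K$ and $\ell$.
>
> For $k=1,\dots,K$:
>
> 1. Form the consensus MDP and the weights $\nu_k$ from $\mu_k$.
> 2. Minimize (6) and obtain $\pi_k$ as in Proposition 3.4.
> 3. Play $\pi_k$, and compute $\mu_{k+1}$ by Bayes' rule.

Let $J_k$ be the progress of $\pi_k$, computed with respect to $\mu_k$. Although the consensus MDP and the weights change in every episode, total progress is small.

**Lemma 3.5.** *With probability at least $1-3K^{-2}$, we have $\sum_kJ_k=O(\log K\log(MK))$. If the MDPs are deterministic, the bound is $O(\log(MK))$.*

Combining the price of progress with its total amount gives the main theorem.

**Theorem 3.6.** *Algorithm 1 runs in time $\mathrm{poly}(n,S^\ell)$ and satisfies*
$$\mathrm{BR}\le\Lambda\,(\mathrm{OPT}+\sqrt K),\qquad\Lambda=O\big(\ell H^{1/\ell}\log K\log(MK)\big).$$
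*For deterministic MDPs, $\Lambda=O(\ell H^{1/\ell}\log(MK))$.*

A constant $\ell$ gives polynomial time, with $O(H^\epsilon)$ in place of $\ell H^{1/\ell}$ for any fixed $\epsilon>0$. Taking $\ell=\lceil\log_2(2H)\rceil$ gives quasi-polynomial time and $O(\log H)$.

Since the theorem holds for every prior, it also yields a guarantee without a prior.

**Corollary 3.7.** *Given rational budgets $\beta_m\ge\sqrt K$, let $\kappa=\min_{\mathsf L}\max_m\mathrm{Reg}_m(\mathsf L)/\beta_m$. There is a randomized learner, running in time polynomial in its input size and $S^\ell$, with*
$$\mathrm{Reg}_m\le\big(\Lambda(\kappa+1)+1\big)\beta_m\quad\text{for every }m.$$

With $\beta_m=\lceil\sqrt K\rceil$, its worst-case regret is $O(\Lambda)$ times the sum of the minimax regret and $\sqrt K$. If some learner, however slow, is known to achieve regrets $(R_m)$, then $\beta_m=R_m+\lceil\sqrt K\rceil$ gives regret $O(\Lambda)(R_m+\sqrt K)$ in every MDP simultaneously. The results of this subsection are proved in Appendix E.

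## 4 Conclusion and Future Work

For finite priors over tabular MDPs, the Bayes-optimal regret can be approximated within a polylogarithmic factor in quasi-polynomial time, up to an additive $\sqrt K$. Under a standard complexity assumption, the exponent $1/2$ is optimal. For deterministic MDPs, so is the exponent $2$ of the logarithm. We have not optimized the constants, which are large. One logarithmic factor remains between the bounds for stochastic MDPs.

**Open Question 1.** Is a factor $O(\log^2n)$ achievable for stochastic MDPs?

It is also open whether a polylogarithmic factor is possible in polynomial time. Only the planning step of Section 3.4 would need to be improved.

## Appendix A Lower Bounds (Theorem 3.1)

We use two known results, both proved by gap reductions that run in at most quasi-polynomial time. Under the assumption of Theorem 3.1, for every fixed $\eta>0$, no randomized quasi-polynomial-time algorithm achieves the following ratios on inputs of size $n_0$.

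- **Group Steiner tree on trees** [13]: ratio $\log^{2-\eta}n_0$. The input is a rooted tree with edge costs and groups of vertices. The goal is the cheapest rooted subtree that meets every group.
- **Red-blue set cover** [2, 6]: ratio $2^{\log^{1-\eta}n_0}$. The input is a family of sets of red and blue elements. The goal is a subfamily that covers all blue elements and as few red elements as possible.

Below, $n_0$ is large and the optimum is positive, since a zero optimum is easy to recognize. Both constructions have size $n=\mathrm{poly}(n_0)$. We write $\rho$ for the approximation factor of the supposed learner.

### A.1 Proof of Part (a)

We may assume that no group contains the root. Let $G\le n_0$ be the number of groups. By trying polynomially many values, we may assume that we know a number $B$ between the optimal cost and twice that cost.

Delete edges of cost greater than $B$. Subdivide each remaining edge of cost $c_e$ into $\lfloor n_0c_e/B\rfloor+1$ unit edges. The optimal subtree has at most $2n_0$ unit edges, so some walk of at most $4n_0$ moves from the root meets every group. Conversely, the original vertices visited by any such walk span a subtree of cost at most $4B$.

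**Construction.** Let $N=\lceil(32n_0^2)^{1/\epsilon}\rceil$ and $K=32n_0^2N$. Then $K\le N^{1+\epsilon}$, so $K^{1-\epsilon}\le N$.

The first action of an episode enters either an absorbing *safe* state or the root of one of $N$ copies of the tree. The agent then makes $4n_0$ moves, and may stay in place. A final step pays $1/2$ in the safe state, $1$ in an absorbing *winning* state, and $0$ elsewhere.

In MDP $0$, which has prior mass $1/2$, the winning state is unreachable. In MDP $(i,j)$, which has mass $1/(2NG)$, a move into group $j$ of copy $i$ leads to the winning state.

A learner can try the optimal walk in each copy, repeat it if it wins, and play safe if no copy wins. Thus $\mathrm{OPT}\le N$, and the supposed learner has $\mathrm{BR}\le2\rho N$.

**Extracting a tree.** Simulate this learner in MDP $0$. Every episode spent in a copy has regret $1/2$, so the expected number of such episodes is at most $8\rho N$.

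Let $p_{ij}$ be the probability that the simulation never visits group $j$ of copy $i$. In MDP $(i,j)$, the learner never wins with this same probability, and it then loses at least $K/2$. Since $\rho G\le n_0^2$,
$$\sum_{i,j}p_{ij}\le\frac{4NG}{K}\cdot2\rho N\le\frac N4 .$$

Choose a copy uniformly at random. It has an unvisited group with probability at most $1/4$. It is entered more than $32\rho$ times with probability at most $1/4$. If neither happens, its walks give a feasible subtree of cost at most $128\rho B$. The ratio is $256\rho\le\log^{2-\epsilon/2}n_0$, a contradiction. ∎

### A.2 Proof of Part (b)

**Construction.** Put $Q=n_0^8$ and $K=NQ^2$, where $N\ge4$ is a perfect square of polynomial size such that $K^\epsilon\ge4Q^3$. Let $\delta=1/(4\sqrt K)$. We measure regret in *units* of
$$N\delta/Q=\sqrt K/(4Q^3)\ge K^{1/2-\epsilon}.$$

There is a null model $0$ of mass $1/2$. The remaining mass is split equally among one model for each red or blue element. The actions and their gaps are as follows.

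| Action | Gap | Signals in |
|---|---|---|
| $a_0$ | $\delta$ in blue models, otherwise $0$ | no model |
| $a_1$ | $0$ in blue models, otherwise $\delta$ | no model |
| $a_r$, for a red element $r$ | $\delta/Q$ | model $r$ |
| $a_F$, for a set $F$ | $\delta$ in red models in $F$, otherwise $\delta/Q^2$ | blue models in $F$ |

An action with gap $\gamma$ has a Bernoulli reward of mean $1/2-\gamma$. In a model where it signals, this reward is replaced with probability $1/N$ by the number $1/2-\gamma$ itself. A signal is recognizable and leaves the mean unchanged. Every model has an action of gap zero.

**Bounding OPT.** Take an optimal cover, which covers $k\ge1$ red elements, and let $\lambda=\lceil3\ln Q\rceil$. Play $a_r$ exactly $N\lambda$ times for each of these red elements. Then do the same with $a_F$ for each set in the cover, and play $a_0$ thereafter. After a signal from a red action, switch permanently to $a_0$. After a signal from a set action, switch permanently to $a_1$.

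The small gaps cost at most $k\lambda+n_0\lambda/Q$ units. A gap $\delta$ is incurred only after $N\lambda$ chances to signal have all failed. This has probability at most $Q^{-3}$ and costs at most $Q^3$ units. Hence $\mathrm{OPT}\le3k\lambda$ units. The supposed learner therefore has Bayesian regret at most $R=4\rho k\lambda\le n_0^2$ units.

**Changing measure.** Let $E$ be an event on which the actions that signal in model $m$ are played at most $N$ times in total. We claim that
$$\mathbb P_0(E)^2\le8\,\mathbb P_m(E).\tag{7}$$
Let $\mathbb P'_m$ be the law in model $m$ with signals turned off. Then $\mathbb P_m(E)\ge(1-1/N)^N\mathbb P'_m(E)\ge\mathbb P'_m(E)/4$. Bernoulli laws with means in $[1/4,1/2]$ that differ by at most $\delta$ have $\chi^2$-divergence at most $16\delta^2/3=1/(3K)$. Thus $\sum_y\mathbb P_0(y)^2/\mathbb P'_m(y)\le e^{1/3}<2$. Cauchy–Schwarz gives $\mathbb P_0(E)^2\le2\mathbb P'_m(E)$, which proves (7).

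**Extracting a cover.** Simulate the learner in the null model. Call a red element $r$ *paid* if $a_r$ is played more than $N$ times. Call a set $F$ *chosen* if $a_F$ is played at least $N/n_0$ times. Consider four kinds of failure.

1. A given red element $r$ is unpaid and lies in a chosen set. In model $r$, whose mass is at least $1/(2n_0)$, this costs at least $Q/n_0$ units. Its probability there is at most $2n_0^2R/Q\le2n_0^{-4}$. By (7), its null probability is at most $4n_0^{-2}$.
2. A given blue element lies in no chosen set, and $a_0$ is played at least $K/2$ times. In that blue model, this costs at least $Q^3/2$ units and involves at most $N$ plays of signalling actions. The same bound applies.
3. The action $a_0$ is played fewer than $K/2$ times. This costs at least $Q/2$ units in the null model, so its probability is at most $4R/Q$.
4. More than $8R$ red elements are paid. Each costs at least one unit in the null model, so this has probability at most $1/4$.

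By a union bound, no failure occurs with probability at least $1/2$. The chosen sets then cover all blue elements and at most $8R$ red ones. The ratio is $32\rho\lambda\le2^{\log^{1-\epsilon/2}n_0}$, a contradiction. ∎

## Appendix B Distances between Trajectory Laws

### B.1 Proof of Lemma 2.1

Write $D=D(P,Q)$. Since $(1-d)e^d\le1$, summing out the coordinates from last to first gives $\sum_y\sqrt{P(y)Q(y)}\,e^{\sum_id_i}\le1$. As $e^{\sum_id_i}\ge1+X$, it follows that $\sum_y\sqrt{PQ}\,X\le D$. Now use $P\le2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2$ and $X\le1$ to obtain $\mathbb E_PX\le4D$.

For the other direction, take all expectations under $P$. Let $\psi_i=\sqrt{Q(y_{\le i})/P(y_{\le i})}$. Then
$$\mathbb E[\psi_i\mid y_{<i}]=\psi_{i-1}(1-d_i),\qquad D=1-\mathbb E\psi_N,$$
and $\psi_i^2$ is a supermartingale. Let $\sigma$ be the first $i$ with $\psi_i\ge2$ or $d_1+\dots+d_i\ge1$, and let $\sigma=N$ if there is none. Since $\sum_{i\le\sigma}d_i\le2X$,
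$$D_\sigma:=1-\mathbb E\psi_\sigma=\mathbb E\sum_{i\le\sigma}\psi_{i-1}d_i\le4\,\mathbb EX .$$
Also $\mathbb E(\psi_\sigma-1)^2\le2D_\sigma$, because $\mathbb E\psi_\sigma^2\le1$.

If $\sigma<N$, there are two cases. Either $\psi_\sigma\ge2$, and then $\psi_\sigma\le2(\psi_\sigma-1)^2$. Or $\psi_\sigma<2$ and $X=1$. Therefore
$$D\le D_\sigma+\mathbb E[\psi_\sigma\mathbf 1\{\sigma<N\}]\le5D_\sigma+2\,\mathbb EX\le22\,\mathbb EX.\qquad∎$$

### B.2 Proof of Lemma 3.2

Apply Lemma 2.1 to a trajectory. The actions have the same conditional law in both MDPs, so they contribute nothing. This gives the first inequality in (1). Returns lie in $[0,1]$, so
$$|V_m^\pi-\bar V^\pi|\le\sqrt{44\,C_m(\pi)}\le4\sqrt K\,(C_m(\pi)+1/K).$$

For (2), fix $x$ and let $d_{mm'}(x)=D(P_m(\cdot\mid x),P_{m'}(\cdot\mid x))$. The balls defining $\rho_m$ and $\rho_c$ each have mass greater than $1/2$, so they intersect. Hence $\sqrt{d_m(x)}\le\rho_m+\rho_c\le2\rho_m$. The open ball of radius $\rho_m$ around $m$ has mass at most $1/2$. Therefore
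$$\mu\{m':d_{mm'}(x)\ge d_m(x)/4\}\ge1/2.$$

Fix a trajectory, and choose $0\le e_t\le d_m(x_t)$ with $\sum_te_t=X_m$. Then
$$X_{mm'}:=\min\Big\{1,\sum_td_{mm'}(x_t)\Big\}\ge\frac14\sum_te_t\,\mathbf 1\{d_{mm'}(x_t)\ge d_m(x_t)/4\}.$$
Averaging over $m'$ gives $X_m\le8\sum_{m'}\mu(m')X_{mm'}$. Three applications of Lemma 2.1 now yield
$$C_m(\pi)\le4D(\bar{\mathbb P}^\pi,\mathbb P_m^\pi)\le88\,\mathbb E_m^\pi X_m\le704\sum_{m'}\mu(m')\mathbb E_m^\pi X_{mm'}\le2816\sum_{m'}\mu(m')D(\mathbb P_m^\pi,\mathbb P_{m'}^\pi).$$
Finally, $D(\mathbb P_m^\pi,\mathbb P_{m'}^\pi)\le2D_m(\pi)+2D_{m'}(\pi)$. ∎

## Appendix C The Price of Information (Proposition 3.3)

Write $\Gamma=\Gamma(\mu)$, $Z=Z(\mu)$ and $\omega=\mu+\nu$. We may assume $\Gamma>0$. Take a deterministic learner that attains $\mathrm{OPT}(\mu)$, defined arbitrarily on impossible histories. Throughout this proof, $g$ and $J$ are computed from the fixed distribution $\mu$.

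**Step 1: stopping the learner.** Put $c=704^{-2}$. Let $\tau\ge0$ be the largest integer with $\sum_{k\le\tau}J(\pi_k)\le c$. Since $J\ge1/K$, we have $\tau<K$. Using $g\ge\Gamma J$ and $g\le1$, on every history
$$\sum_{k\le\tau}g(\pi_k)\ge\Gamma\sum_{k\le\tau+1}J(\pi_k)-1\ge c\Gamma-1.\tag{8}$$

The event $\{k\le\tau\}$ is determined before episode $k$. Replace all trajectories after $\tau$ by blanks. Let $\mathbb Q_m$ and $\bar{\mathbb Q}$ be the laws of this stopped history in MDP $m$ and in the consensus MDP. Apply Lemma 2.1 with whole trajectories as coordinates, and then use (1):
$$\sum_m\omega(m)D(\mathbb Q_m,\bar{\mathbb Q})\le484\,\mathbb E_{\bar{\mathbb Q}}\sum_{k\le\tau}\sum_m\omega(m)C_m(\pi_k)\le484\,c.$$

Define $\lambda_m=\min\{1,\mathbb Q_m/\bar{\mathbb Q}\}$, a function of the stopped history. The mean of $1-\lambda_m$ under $\bar{\mathbb Q}$ is the total variation distance between the two laws. Since $\omega$ has mass $2$, Cauchy–Schwarz gives
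$$\mathbb E_{\bar{\mathbb Q}}\sum_m\omega(m)(1-\lambda_m)\le\sqrt{2\cdot2\cdot484\,c}=1/16 .$$
Hence the event
$$\mathcal E=\Big\{\sum_m\omega(m)(1-\lambda_m)\le1/8\Big\}$$
has $\bar{\mathbb Q}$-probability at least $1/2$.

**Step 2: changing measure.** Define
$$Y_m=\sum_{k\le\tau}(V_m^*-V_m^{\pi_k}),\qquad u_m=\sum_{k\le\tau}(V_m^*-\bar V^{\pi_k}),\qquad U=\sum_m\mu(m)|u_m|.$$
Every episode has nonnegative regret. Thus $Y_m\ge0$ and
$$\mathrm{OPT}(\mu)\ge\sum_m\mu(m)\,\mathbb E_{\mathbb Q_m}Y_m\ge\mathbb E_{\bar{\mathbb Q}}\sum_m\mu(m)\lambda_mY_m.\tag{9}$$
By (1) and the definition of $\tau$, and by (8),
$$\sum_m\mu(m)|Y_m-u_m|\le4c\sqrt K,\qquad U\ge c\Gamma-1.\tag{10}$$

**Step 3: the factors $\lambda_m$ remove little regret.** We first claim that $\tau Z\le3U+9$. This is clear if $\tau=0$. Otherwise, evaluate the sum defining $Z$ at $v'=\tau^{-1}\sum_{k\le\tau}\bar V^{\pi_k}$. By (3) and $|u_m|\le K$,
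$$\tau Z\le\sum_m\mu(m)^\theta\big(|u_m|+\tau/K\big)\le3U+3+6.$$

Write $u_m=\tau(V_m^*-v)+\zeta$, where $\zeta$ does not depend on $m$. We have $\mu(m)w_m\le Z\nu(m)$. Averaging the inequality $|\zeta|\le|u_m|+\tau w_m$ under $\mu$ therefore gives $|\zeta|\le U+\tau Z$. On $\mathcal E$,
$$\begin{aligned}\sum_m\mu(m)(1-\lambda_m)|u_m|&\le\tau Z\sum_m\nu(m)(1-\lambda_m)+|\zeta|\sum_m\mu(m)(1-\lambda_m)\\&\le\frac{U+\tau Z}{8}\le\frac U2+\frac98 .\end{aligned}$$

Since $Y_m\ge0$, we have $Y_m\ge|u_m|-|Y_m-u_m|$. With (10), this shows that on $\mathcal E$,
$$\sum_m\mu(m)\lambda_mY_m\ge\frac U2-\frac98-4c\sqrt K\ge\frac{c\Gamma}2-2-4c\sqrt K.$$
Off $\mathcal E$ the left side is nonnegative. Substituting into (9) gives
$$\Gamma\le\frac4c\big(\mathrm{OPT}(\mu)+1\big)+8\sqrt K.\qquad∎$$

## Appendix D Analysis of the Planner (Proposition 3.4)

All expectations in this appendix are in the consensus MDP.

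**Every policy gives a feasible point.** Let $q$ be the occupancy measure of an arbitrary policy $\pi'$. For each $m$ and each trajectory, choose $0\le e_t\le d_m(x_t)$ with $\sum_te_t=X_m$. Put
$$f_{m,t}(z,a)=\bar{\mathbb E}^{\pi'}[e_t\mathbf 1\{z_t=z,a_t=a\}].$$
Constraint (4) is immediate. By property 2 of Section 3.4, the left side of (5) equals $\bar{\mathbb E}^{\pi'}[\mathbf 1\{z_{t'}=u\}\sum_{t\in B}e_t]$. Thus (5) follows from $X_m\le1$.

This point has $F_m=C_m(\pi')$ and $\bar V(q)=\bar V^{\pi'}$. The minimum of (6) is therefore at most $\Gamma(\mu)$.

**Rounding.** Now let $(q,f)$ be optimal. The policy $\pi$ is Markov on the tuples and has occupancy measure $q$, so $\bar V^\pi=\bar V(q)$.

Fix $m$. Along a trajectory of $\pi$, define
$$\phi_t=f_{m,t}(z_t,a_t)/q_t(z_t,a_t),\qquad W=\sum_t\phi_t .$$
The denominators are almost surely positive. We have $\bar{\mathbb E}^\pi W=F_m$, and (4) gives $0\le\phi_t\le d_m(x_t)\le1$.

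Let $B$ be a block with first step $t'$. Property 2 and (5) give $\bar{\mathbb E}^\pi[\sum_{t\in B}\phi_t\mid z_{t'}]\le1$. By the Markov property, the same holds conditionally on the entire history up to $s_{t'}$. The steps after any $t$ form at most $\ell b$ blocks, so
$$\bar{\mathbb E}^\pi W^2=\sum_t\bar{\mathbb E}^\pi\Big[\phi_t\Big(\phi_t+2\sum_{t''>t}\phi_{t''}\Big)\Big]\le(1+2\ell b)F_m=\alpha F_m .$$

For $y\ge0$ we have $\min\{1,y\}\ge y-y^2/4$. Take $y=2W/\alpha$, which is at most $W$. Then
$$C_m(\pi)\ge\bar{\mathbb E}^\pi\min\{1,W\}\ge\frac{2F_m}\alpha-\frac{\alpha F_m}{\alpha^2}=\frac{F_m}\alpha .$$
So the denominator of (6) is at most $\alpha J(\pi)$. Its numerator is $g(\pi)$, and the ratio is at most $\Gamma(\mu)$. This proves the proposition. ∎

## Appendix E Analysis of Algorithm 1

### E.1 Proof of Lemma 3.5

In episode $k$, abbreviate $\mathbb P_m=\mathbb P_m^{\pi_k}$, $\mathbb P_\mu=\mathbb P_{\mu_k}^{\pi_k}$ and $\mathbb P_\nu=\mathbb P_{\nu_k}^{\pi_k}$. Put $Z_k=Z(\mu_k)$ and
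$$I_k=\sum_m\mu_k(m)D(\mathbb P_m,\mathbb P_\mu),\qquad I'_k=\sum_m\nu_k(m)D(\mathbb P_m,\mathbb P_\mu).$$
By (2), $J_k\le1/K+5632(3I_k+I'_k)$. It suffices to bound $\sum_kI_k$ and $\sum_kI'_k$.

**General MDPs.** Given $\mathcal F_k$, the next trajectory $o$ has law $\mathbb P_\mu$, and $\mu_{k+1}(m)=\mu_k(m)\mathbb P_m(o)/\mathbb P_\mu(o)$. The weighted AM–GM inequality gives $p^\theta q^{1-\theta}\le(1-2/L)p+(2/L)\sqrt{pq}$. Summing over $o$,
$$\mathbb E[\mu_{k+1}(m)^\theta\mid\mathcal F_k]\le\mu_k(m)^\theta\Big(1-\frac2LD(\mathbb P_m,\mathbb P_\mu)\Big).\tag{11}$$
Since $Z$ is a minimum over $v$, we may bound it using the weights $w_m$ of episode $k$:
$$Z_{k+1}\le\sum_m\mu_{k+1}(m)^\theta w_m.\tag{12}$$

Together these give $\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k(1-2I'_k/L)$. Thus $Z_k\exp(\frac2L\sum_{j<k}I'_j)$ is a supermartingale. By (3),
$$\mathbb E\exp\Big(\frac2L\sum_kI'_k\Big)\le12K.$$

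Apply (11) in the same way to $\sum_m\mu_k(m)^\theta$, which lies in $[1,6]$. Its normalized terms are at least $\mu_k(m)/6$, so $\mathbb E\exp(\frac1{3L}\sum_kI_k)\le6$. By Markov's inequality, with probability at least $1-2K^{-2}$,
$$\sum_kI'_k\le\frac L2\ln(12K^3),\qquad\sum_kI_k\le3L\ln(6K^2).$$

**Deterministic MDPs.** Let $\Pi_k$ be the prior mass of the MDPs consistent with $\mathcal F_k$, and put $I''_k=D(\mathbb P_\nu,\mathbb P_\mu)$. We claim that
$$I'_k\le2I_k+4I''_k,\qquad\mathbb E\big[\sqrt{\Pi_{k+1}}\mid\mathcal F_k\big]=\sqrt{\Pi_k}\,(1-I_k).\tag{13}$$

A randomized policy is a mixture of deterministic ones. Every term in (13) is linear in this mixture, because the action probabilities form a common factor of all the trajectory laws. So we may take $\pi_k$ to be deterministic, in which case each $\mathbb P_m$ is a point mass. With $p=\mathbb P_\mu$ and $q=\mathbb P_\nu$,
$$I_k=\sum_op_o(1-\sqrt{p_o}),\qquad I'_k=\sum_oq_o(1-\sqrt{p_o}).$$
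The first claim follows from $q_o\le2p_o+2(\sqrt{q_o}-\sqrt{p_o})^2$. The second follows from $\Pi_{k+1}=\Pi_kp_o$.

By (13), $\sqrt{\Pi_k}\exp(\sum_{j<k}I_j)$ is a supermartingale that starts at $1$. Also $\Pi_{K+1}\ge\mu_1(m^*)\ge1/(MK^2)$ with probability at least $1-K^{-2}$. Hence $\sum_kI_k\le\ln(K^3\sqrt M)$ with probability at least $1-2K^{-2}$.

Finally, (12) and Jensen's inequality give $Z_{k+1}\le Z_k(\mathbb P_\nu(o)/\mathbb P_\mu(o))^\theta$. Therefore
$$\mathbb E\big[Z_{k+1}^{1/(2\theta)}\mid\mathcal F_k\big]\le Z_k^{1/(2\theta)}(1-I''_k).$$
As $2\theta\ge1$, we get $\mathbb E\exp(\sum_kI''_k)\le12K$. Thus $\sum_kI''_k\le\ln(12K^3)$ with probability at least $1-K^{-2}$. The first part of (13) completes the proof. ∎

### E.2 Proof of Theorem 3.6

By (1) and Propositions 3.3 and 3.4, the conditional regret of episode $k$ satisfies
$$\sum_m\mu_k(m)(V_m^*-V_m^{\pi_k})\le g(\pi_k)+4\sqrt K\,J_k\le O(\alpha)\big(\mathrm{OPT}(\mu_k)+\sqrt K\big)J_k .$$
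Here $\mathrm{OPT}(\mu_k)$ refers to a full run of $K$ episodes.

Let $R_m$ be the regret in MDP $m$ of an optimal learner for $\mu_1$. That learner can also be used under the prior $\mu_k$, so
$$\mathrm{OPT}(\mu_k)\le\sum_m\mu_k(m)R_m=\mathbb E[R_{m^*}\mid\mathcal F_k].$$
Since $J_k$ is $\mathcal F_k$-measurable,
$$\mathrm{BR}\le O(\alpha)\;\mathbb E\Big[(R_{m^*}+\sqrt K)\sum_kJ_k\Big].$$

On the event of Lemma 3.5, use its bound together with $\mathbb ER_{m^*}=\mathrm{OPT}$. The complementary event contributes at most $2K\cdot3K\cdot3K^{-2}=18$ to the expectation. Since $\alpha=O(\ell H^{1/\ell})$, the regret bound follows.

**Running time.** The values $V_m^*$ are found by dynamic programming. The posteriors are rationals of polynomial length, since action probabilities cancel in Bayes' rule. Each episode requires one linear program of size $\mathrm{poly}(n,S^\ell)$.

The only irrational inputs are the Hellinger distances and the powers $\mu_k(m)^\theta$, which we compute to relative error $1/(10K)$. This changes $J$ and the radius in Definition 2 by constant factors. The chosen $v$ is then optimal within a factor $1+O(1/K)$, and these factors multiply to $O(1)$ over the $K$ uses of (12). Only the absolute constants change. ∎

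### E.3 Proof of Corollary 3.7

For a distribution $p$ on $[M]$, let $\mathsf L_p$ be Algorithm 1 with prior proportional to $p(m)/\beta_m$. Apply Theorem 3.6, and bound $\mathrm{OPT}$ using a learner that attains $\kappa$. This gives
$$\sum_mp(m)\frac{\mathrm{Reg}_m(\mathsf L_p)}{\beta_m}\le\Lambda\sum_mp(m)\frac{\kappa\beta_m+\sqrt K}{\beta_m}\le\Lambda(\kappa+1).$$

Before interacting with the environment, run exponential weights on $[M]$ for $T=\lceil2K\ln(2M)\rceil$ rounds. In round $i$, with weights $p_i$, simulate $\mathsf L_{p_i}$ once in each MDP. Give index $m$ the gain
$$y_{i,m}=(KV_m^*-\text{total simulated reward})/\beta_m\in[-\sqrt K,\sqrt K].$$
Its conditional mean is $\mathrm{Reg}_m(\mathsf L_{p_i})/\beta_m$.

For gains in an interval of length $G$, exponential weights has regret at most $G\sqrt{T\ln M/2}$ on every sequence [3, Theorem 2.2]. Hence, for each $m$,
$$\frac1T\sum_iy_{i,m}\le\frac1T\sum_i\langle p_i,y_i\rangle+1 .$$

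The final learner chooses $i$ uniformly and runs $\mathsf L_{p_i}$. Taking expectations in the last inequality shows that its regret in MDP $m$ is at most $(\Lambda(\kappa+1)+1)\beta_m$. ∎
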